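# The Price of Depth in Large-Margin Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Perceptron guarantees for hierarchical classification grow with the number $k$ of categories. We determine how much of this growth is necessary in the model of Liu, Tu, Qian, and Zhang (2013), with a linear output kernel, inputs in a unit ball of unrestricted dimension, and data separable with margin $\delta\le 1/200$. For taxonomies with at most $h\ge2$ levels, an $\epsilon$ sub-optimal solution ($0<\epsilon<\delta$) needs $\Theta(\min\{k,h/\delta^2\}/(\delta\epsilon))$ support examples in the worst case. This is also the optimal iteration count among methods that add one example per iteration.

Prediction can be polynomially cheaper than fitting the model. For fixed $h$ and large $k$, the optimal number of mistakes is $\Theta(\delta^{-(4-2^{2-h})})$, so the exponents for $h=1,2,3,4,\dots$ are $2,3,7/2,15/4,\dots$. A perceptron whose decoder charges a small price for each predicted node attains this bound. Every learner that keeps the original bias-free decoder needs $\Omega(\delta^{-4})$ mistakes, already with two levels. The penalized perceptron is also optimal on each individual taxonomy, up to constant factors in the margin and in the number of mistakes.

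## 1 Introduction

In hierarchical classification (HC), an input is assigned a set of categories from a taxonomy, and this set must contain the ancestors of each of its members. The global approach gives every category a linear score and predicts the admissible set of largest total score (Cai and Hofmann 2004). Taxonomies are often wide and shallow. It therefore matters whether the cost of learning is governed by the number $k$ of categories or by the number $h$ of levels.

Liu et al. (2013) train the global model with a hard perceptron (HP), a stochastic perceptron (SP), and its kernel form (KSP). Their iteration bounds depend on the norm $R$ of the joint features, which is $\sqrt k$ for unit inputs and a linear output kernel. The bounds are then of order $k/\epsilon^2$ for HP and $k^2\log n/\epsilon^2$ for SP on $n$ examples. The classical mistake bound at margin $\delta$ is likewise of order $k/\delta^2$ (Collins 2002). Lower bounds from binary classification account only for the factor $1/\delta^2$.

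We close these gaps for separable data, unrestricted input dimension, and $\delta\le1/200$. Put
$$B=2/\delta,\qquad K=\min\{k,hB^2\},\qquad N_h(B)=\sum_{i=1}^hB^{2-2^{2-i}}=1+B+B^{3/2}+\cdots .$$
The following hold in the worst case over taxonomies, with absolute constants.

* The optimal number of mistakes is $\Theta(B^2\min\{k,N_h(B)\})$ (Theorem 4).
* For $h\ge2$, the optimal number of mistakes of *proper* learners, which predict with the original model, is $\Theta(B^2K)$ (Theorem 5).
* For $h\ge2$ and $0<\epsilon<\delta$, an $\epsilon$ sub-optimal solution needs $\Theta(K/(\delta\epsilon))$ support examples (Theorems 1 and 6).

For large $n$, the first two quantities divided by $n$ are also the optimal expected errors after $n$ independent examples. In addition, Theorem 3 identifies a single parameter that controls the mistake bound of any given taxonomy.

Table 1: Order of the worst-case number of mistakes when $k\ge hB^2$

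| Levels $h$ | 2 | 3 | 4 | $\ge 2\log_2\log_2B+4$ |
|---|---|---|---|---|
| Radius–margin bound | $k\delta^{-2}$ | $k\delta^{-2}$ | $k\delta^{-2}$ | $k\delta^{-2}$ |
| Best proper learner | $\delta^{-4}$ | $\delta^{-4}$ | $\delta^{-4}$ | $h\delta^{-4}$ |
| Best learner | $\delta^{-3}$ | $\delta^{-7/2}$ | $\delta^{-15/4}$ | $h\delta^{-4}$ |

The fractional exponents come from cancellation. A decision is hard to learn when a large subtree has total score close to zero. The leaves of a correct label have positive scores, which their ancestors must then cancel. A level with $\nu$ nodes can cancel at most $B\sqrt\nu$. Hence the widths of successive levels can grow only like $1,B,B^{3/2},\dots$.

Section 2 fixes the model and reviews the closest work. Section 3 gives the algorithms and their analysis. Section 4 constructs the matching hard instances.

## 2 Problem Formulation

A taxonomy is a rooted forest $F$ on a node set $V$, with at most $k$ nodes and at most $h$ levels. Roots are on level 1. A *label* is a subset of $V$ closed under taking ancestors. The empty label is allowed, as it is in the decoder of Liu et al. If a root is required to belong to every label, we delete it and work with the remaining forest.

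Inputs satisfy $\|x\|\le1$, and their dimension is unrestricted. A weight matrix $W$ has one row per node, and $\|W\|$ is its Frobenius norm. For $a\in\mathbb R^V$ and $S\subseteq V$, write $a(S)=\sum_{v\in S}a_v$ and call this the *weight* of $S$. With the $\pm1$ encoding of labels and the linear output kernel, the feature gap of an example $(x,y)$ against a label $z$ is
$$\Delta\Phi(x,z)=2(\mathbf 1_y-\mathbf 1_z)x^\top .$$
The margin of a data set is $\delta=\max_{\|w\|\le1}\min_{i,z\ne y_i}\langle w,\Delta\Phi(x_i,z)\rangle$. A matrix $w$ with $\|w\|\le1$ is *$\epsilon$ sub-optimal* if its inner minimum is at least $\delta-\epsilon$. It is convenient to rescale.

**Definition 1** *A vector $a\in\mathbb R^V$ certifies a label $y$ if $a(y)-a(z)\ge1$ for every label $z\neq y$. A matrix $W$ certifies $(x,y)$ if $Wx$ certifies $y$. A set of examples is $B$-separable if some $W_*$ with $\|W_*\|\le B$ certifies all of them.*

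Thus $B$-separability means margin at least $2/B$.

**Definition 2** *A classifier is proper if it has the form $x\mapsto\arg\max_z(Wx)(z)$, with ties broken by a linear order on labels that does not depend on $x$. No bound is placed on $\|W\|$.*

An online learner chooses a classifier before each example arrives. It makes a mistake if the predicted label differs from the true one. Let $M_F(B)$ be the optimal worst-case expected number of mistakes of a randomized learner on $B$-separable sequences. Let $M_F^{\rm prop}(B)$ be the same quantity for learners that choose only proper classifiers.

We use the following terms for a label $y$.

* A *branch* of $y$ consists of a node of $y$ and all its descendants in $y$.
* A *leaf* of $y$ is a node of $y$ with no child in $y$.
* The *frontier* of $y$ consists of the nodes outside $y$ that are roots or have their parent in $y$.
* An *extension* of $y$ is a connected node set whose top node is in the frontier of $y$.

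**Lemma 1** *For labels $y,z$, the set $y\setminus z$ is a disjoint union of branches of $y$, and $z\setminus y$ is a disjoint union of extensions of $y$. A vector $a$ certifies $y$ if and only if all branches of $y$ have weight at least $1$ and all extensions have weight at most $-1$. In that case $|a_v|\ge1$ at every leaf and frontier node of $y$, so there are at most $\|a\|^2$ such nodes in total.*

**Proof:** The decompositions are those into connected components, and they give the "if" direction. Removing a branch or adding an extension produces a label, which gives the converse. A leaf is a one-node branch, and a frontier node is a one-node extension. ■

### 2.1 Radius–Margin Bounds

The closest earlier guarantees are expressed through the feature radius $R$. Collins (2002) extended the $O(R^2/\delta^2)$ mistake bound of Novikoff (1962) to structured outputs. Gärtner and Jaggi (2009) showed that the algorithm of Gilbert (1966) approximates the margin with $O(R^2/(\delta\epsilon))$ points, and they gave matching coreset lower bounds for general point sets. Those lower bounds do not apply to the special feature gaps of a tree, where moreover a single example supplies exponentially many gaps.

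Later bounds for optimization (Lacoste-Julien et al. 2013) and generalization (Cortes et al. 2016; Mustafa et al. 2021) depend on the radius or on the number of factors. Some of them avoid dependence on the number of possible outputs, but they remain polynomial in $k$ here.

Dekel, Keshet, and Singer (2004) obtain depth-dependent bounds when each label is a single path and the margin grows with tree distance. Margins that grow with the loss are also used by Taskar, Guestrin, and Koller (2003) and Crammer et al. (2006). Our normalized update and its potential argument are of the kind used by Dekel et al. and Crammer et al. What is new is that we derive a growing margin from Definition 1, by shifting the scores, and find its exact dependence on depth.

Daniely and Shalev-Shwartz (2014) showed that optimal multiclass learners must sometimes be improper, using a specially designed class. For large-margin linear classes, they separate certain empirical risk minimizers from the perceptron. Theorems 4 and 5 separate all proper learners, including the perceptron, from an efficient improper learner in a standard large-margin model.

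## 3 Perceptron Algorithms for Wide Taxonomies

### 3.1 Pruned Algorithms

A counting argument already replaces $k$ by $K$ in the classical bounds.

**Theorem 1** *(a) $M_F^{\rm prop}(B)\le B^2K$.*

*(b) On a data set of margin $\delta=2/B$, an $\epsilon$ sub-optimal solution can be found in at most $1+32K/(\delta\epsilon)$ iterations, each adding one feature gap.*

**Proof:** Let $U$ be the union of all true labels and their frontiers. It is closed under taking ancestors. Each leaf of $U$ is a leaf or a frontier node of some true label, so by Lemma 1 its row in $W_*$ has norm at least 1. Hence $U$ has at most $B^2$ leaves, and $|U|\le K$.

(a) Run the structured perceptron from $W=0$, breaking ties toward labels with fewer nodes. As long as the rows outside $U$ vanish, $z$ and $z\cap U$ have the same score, so the prediction $\hat y$ lies in $U$. The update $(\mathbf 1_y-\mathbf 1_{\hat y})x^\top$ then keeps those rows zero and has squared norm at most $K$. After $t$ mistakes, $t\le\langle W_*,W\rangle\le B\sqrt{tK}$.

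(b) A label $z\ne y_i$ either misses a node of $y_i$ or contains a frontier node of $y_i$. So $z\cap U\ne y_i$, and it suffices to solve the problem on $U$ and set the other rows to zero. The gaps on $U$ have norm at most $R_U=2\sqrt K$, and every point of their convex hull has norm at least $\delta$.

We recall the analysis of Gilbert's algorithm. Start with any gap $p$. Let $v$ be the gap minimizing $\langle p,v\rangle$, and replace $p$ by the shortest point of the segment $[p,v]$. Put $u=\|p\|-\delta+\epsilon\ge\epsilon$. If $p/\|p\|$ is not $\epsilon$ sub-optimal, then $G=\langle p,p-v\rangle\ge\|p\|u$. Moving the fraction $G/(4R_U^2)\le1$ of the way to $v$ decreases $\|p\|^2$ by at least $G^2/(4R_U^2)$. Hence $u$ decreases by at least $\delta u^2/(8R_U^2)$, and $1/u$ increases by at least $\delta/(8R_U^2)$. Since $0<1/u\le1/\epsilon$, this happens at most $8R_U^2/(\delta\epsilon)$ times. ■

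### 3.2 The Penalized Perceptron

To go further, we measure how large a branch can be relative to its weight.

**Definition 3** *$\Lambda_F(B)$ is the maximum of $|S|/a(S)$ over labels $y$, branches $S$ of $y$, and vectors $a$ with $\|a\|\le B$ that certify $y$. It is $0$ if there is no such triple.*

The maximum exists by compactness. Algorithm 1 subtracts a fixed amount from every node score, so it decodes by the usual $O(k)$ dynamic program. It accesses inputs only through inner products and can be used with an input kernel.

**Algorithm 1** Penalized Perceptron

> Input $\Lambda>0$. Set $\lambda=1/(2\Lambda)$ and $W=0$.
>
> For each example $(x,y)$:
> 1. Predict $\hat y=\arg\max_z\{(Wx)(z)-\lambda|z|\}$.
> 2. If $\hat y\ne y$, set $W\leftarrow W+\dfrac{(\mathbf 1_y-\mathbf 1_{\hat y})x^\top}{2\sqrt{\Lambda\,|y\triangle\hat y|}}$.

### 3.3 Convergence Analysis

The penalty turns a constant margin into one that grows with the Hamming distance.

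**Lemma 2** *Let $\Lambda\ge\Lambda_F(B)$, let $a$ certify $y$ with $\|a\|\le B$, and put $\tilde a=a-\lambda\mathbf 1_V$. For every label $z\ne y$,*
$$\tilde a(y)-\tilde a(z)\ge\frac{\sqrt{|y\triangle z|}}{2\sqrt\Lambda}.$$

**Proof:** A branch $S$ has $\lambda|S|\le a(S)/2$, so $\tilde a(S)\ge a(S)/2\ge\max\{1/2,\lambda|S|\}$. An extension $Q$ has $-\tilde a(Q)\ge1+\lambda|Q|$. Summing over the decomposition in Lemma 1 gives $\tilde a(y)-\tilde a(z)\ge\max\{1/2,\lambda|y\triangle z|\}$. The maximum of two numbers is at least their geometric mean. ■

**Theorem 2** *If $\Lambda\ge\Lambda_F(B)$, Algorithm 1 makes at most $4B^2\Lambda$ mistakes on any $B$-separable sequence.*

**Proof:** At a mistake, the learner's penalized score of $\hat y$ is at least that of $y$. Subtract this inequality from Lemma 2 with $a=W_*x$. The penalties cancel, leaving
$$\langle W_*-W,(\mathbf 1_y-\mathbf 1_{\hat y})x^\top\rangle\ge\frac{\sqrt{|y\triangle\hat y|}}{2\sqrt\Lambda}.$$
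The increment $Z$ in step 2 therefore satisfies $\langle W_*-W,Z\rangle\ge1/(4\Lambda)\ge\|Z\|^2$. So $\|W_*-W\|^2$, which starts at no more than $B^2$, decreases by at least $1/(4\Lambda)$. ■

It is enough to know $B$. One can try $\Lambda=1,2,4,\dots$ and restart whenever the bound is exceeded, for $O(B^2\max\{1,\Lambda_F(B)\})$ mistakes in total.

We next find the largest possible value of $\Lambda_F(B)$.

**Lemma 3** *Let $B\ge2$. Every taxonomy has $\Lambda_F(B)\le\min\{k,4N_h(B)\}$. Some tree with at most $k$ nodes and $h$ levels has $\Lambda_F(B)\ge\min\{k,N_h(B)/64\}$.*

**Proof:** Write $E_i=B^{2-2^{2-i}}$, so that $E_1=1$ and $E_{i+1}=B\sqrt{E_i}$.

*Upper bound.* Take $y,S,a$ as in Definition 3, and let $\gamma=a(S)\ge1$. Clearly $|S|/\gamma\le k$. Number the levels of $S$ from its top node. Let $\nu_i$ be the size of level $i$, and let $G_i$ be the total weight of levels $i,i+1,\dots$ of $S$.

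These levels form $\nu_i$ disjoint branches. Each has weight at least 1 and contains a leaf of $y$. Hence
$$\nu_i\le H_i:=\min\{G_i,B^2\}.$$
Cauchy–Schwarz on level $i$ gives $G_{i+1}\le G_i+B\sqrt{\nu_i}$. If $G_i\le B^2$, this implies $H_{i+1}\le2B\sqrt{H_i}$. If $G_i>B^2$, the same inequality is immediate. Equivalently, $H_{i+1}/(4B^2)\le\sqrt{H_i/(4B^2)}$. Since $H_1\le\gamma$,
$$\nu_i\le4B^2\Big(\frac{\gamma}{4B^2}\Big)^{2^{1-i}}\le4\gamma E_i .$$
Summing over $i$ gives $|S|\le4\gamma N_h(B)$.

*Lower bound.* In any tree, set $a_v=1-d(v)$, where $d(v)$ is the number of children of $v$. Every branch of the label $V$ then has weight exactly 1. So $\Lambda_F(B)\ge|V|$ whenever the *cost* $\sum_v(1-d(v))^2$ is at most $B^2$.

Let $j$ be the first index in $\{1,\dots,h\}$ with $E_j\ge B^2/4$, or $j=h$ if there is none. For $i<j$ we have $E_{i+1}\ge2E_i$, and for $j<i\le h$ we have $E_i\le4E_j$. Thus
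$$N_h(B)\le4(h-j+1)E_j. \tag{1}$$

Build a tree with level sizes $\nu_1=1,\nu_2,\dots,\nu_h$ as follows. For $i<j$, put $C_i=2^{i-j}B$ and give each node on level $i$ exactly $1+\lfloor C_i/\sqrt{\nu_i}\rfloor$ children. Give each node on levels $j,\dots,h-1$ one child.

The internal nodes cost at most $\sum_iC_i^2\le B^2/3$. The number of leaves is $1+\sum_{v\text{ internal}}(d(v)-1)\le1+B^2/3$, and each costs 1. The total cost is therefore at most $B^2$.

Since $\nu_{i+1}\ge C_i\sqrt{\nu_i}$ for $i<j$, the numbers $\theta_i=\log_2(E_i/\nu_i)$ satisfy $\theta_1=0$ and $\theta_{i+1}\le\theta_i/2+(j-i)$. Hence $\theta_j\le\sum_{l\ge1}l\,2^{1-l}=4$. By (1), the tree has at least $(h-j+1)E_j/16\ge N_h(B)/64$ nodes.

If it has more than $k$ nodes, delete leaves until $k$ remain. Deleting a leaf saves 1 and raises the cost of its parent by at most 1, so the total cost does not increase. ■

## 4 Lower Bounds

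The statistical and online lower bounds use a form of the standard unseen-points argument (Ehrenfeucht et al. 1989).

**Lemma 4** *Let $\mathcal C$ be a class of classifiers. Suppose there are $A\ge1$ examples, called anchors, and $\mu$ pairs of further examples, such that:*

1. *the anchors together with any choice of one example from each pair are $B$-separable;*
2. *every classifier in $\mathcal C$ that is correct on all anchors errs on at least one member of each pair.*

*Then every randomized online learner using $\mathcal C$ makes at least $\mu/8$ expected mistakes on some $B$-separable sequence. For $n\ge\mu A$, every learner that maps $n$ independent examples to a classifier in $\mathcal C$ has expected error at least $\mu/(8n)$ on some distribution with $B$-separable support.*

**Proof:** Choose one member of each pair uniformly and independently, and give it probability $1/(2n)$. Spread the remaining probability, which is at least $1/2$, evenly over the anchors.

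Condition on a sample of size at most $n$ and on the learner's randomness. Let $J$ be the number of pairs not represented in the sample. A classifier that errs on an anchor has error at least $1/(2A)\ge\mu/(2n)$. Any other classifier in $\mathcal C$ has conditional expected error at least $J/(4n)$, because the choices in the unseen pairs are still uniform. Since $J\le\mu$ and $\mathbb E J\ge\mu/2$, the expected error is at least $\mu/(8n)$.

For the online claim, sum this bound over the first $n$ rounds of an independent stream. ■

In the other direction, a mistake bound $M$ gives expected error at most $M/n$: run the online learner on the sample and return a uniformly random one of its $n$ classifiers. This conversion preserves properness.

### 4.1 Arbitrary Learners

We show that a large value of $\Lambda_F(B)$ always yields two nearby vectors that certify different labels.

**Lemma 5** *If $\Lambda_F(B)>0$, there are an integer $m\ge\Lambda_F(B)/3$ and vectors $a',b'$ that certify different labels, with $\|a'\|^2\le83B^2$ and $\|a'-b'\|^2=4/m$.*

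**Proof:** Let $y,S,a$ attain $\Lambda=\Lambda_F(B)$. Put $s=|S|$ and $\gamma=a(S)$. Lemma 1 gives $B\ge1$.

*Step 1: a large subtree of weight $O(B)$.* List $S$ in post-order as $u_1,\dots,u_s$. Every branch within $S$ is then an interval that ends at its top node. Let $\pi_j=a(\{u_1,\dots,u_j\})$, with $\pi_0=0$. A nonempty prefix is a disjoint union of branches, so $\pi_j\ge1$ for $j\ge1$.

Call $j$ a *record* if $\pi_j\le\pi_l$ for all $l>j$. Both $0$ and $s$ are records. Consecutive records $i<j$ satisfy
$$\pi_i\le\pi_j=\min_{l>i}\pi_l\le\pi_{i+1}\le\pi_i+B.$$
Starting at $0$, move from the current record $i$ to the first record $j$ with $\pi_j\ge\pi_i+1$, or to $s$ if there is none. This cuts the list into pieces of weights $\omega\in[0,B+1]$, and all pieces except possibly the last have $\omega\ge1$. Thus $\sum(\omega+1)\le2\gamma+1\le3\gamma$. Some piece $\{u_{i+1},\dots,u_j\}$ therefore has
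$$\frac{j-i}{\omega+1}\ge\frac{s}{3\gamma}=\frac\Lambda3 .$$

Let $y'=y\setminus\{u_1,\dots,u_i\}$, which is a label, and let $c=a+\mathbf 1_{\{u_{i+1}\}}$. For $i<l\le j$, the branch of $y'$ at $u_l$ is either a branch of $y$ or the interval $\{u_{i+1},\dots,u_l\}$. In both cases its $c$-weight is at least 1; in the second case this is because $i$ is a record.

The piece is a disjoint union of such branches and has $c$-weight $\omega+1$. So it consists of at most $\omega+1$ of them. The largest, $S'$, satisfies
$$m:=|S'|\ge\Lambda/3,\qquad 1\le c(S')\le B+2 .$$

*Step 2: the two vectors.* Let $v$ be the top node of $S'$, let $z$ be the set of strict ancestors of $v$, and put $y''=z\cup S'\subseteq y$. Each frontier node of $y''$ is either a frontier node of $y$ or the top of a branch of $y$. These branches are disjoint and each contains a leaf of $y$. By Lemma 1, $y''$ has at most $B^2$ frontier nodes.

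Define $a'$ as follows. On $S'$ take $2c$, and lower the entry at $v$ by $2c(S')-1$. Put $1$ at the parent of $v$, if there is one. Put $-1$ on the frontier of $y''$ and $0$ elsewhere. Then $a'(S')=1$, every other branch of $y''$ has weight at least 2, and every extension of $y''$ has weight $-1$. So $a'$ certifies $y''$.

Let $b'=a'-(2/m)\mathbf 1_{S'}$. Under $b'$, every branch of $z$ has weight 1, and every extension of $z$ whose top is not $v$ has weight $-1$. Consider an extension $Q$ with top $v$. The part $Q\setminus S'$ has nonpositive weight. The part $Q\cap S'$ is either $S'$, of weight $-1$, or $S'$ with at least one smaller branch removed, of weight at most $1-2$. So $b'$ certifies $z$.

Finally, $\|2c\|\le4B$ and $2c(S')-1\le5B$. Hence $\|a'\|^2\le(9B)^2+1+B^2\le83B^2$. ■

**Theorem 3** *For every taxonomy $F$ and every $B>0$,*
$$M_F(B)\le4B^2\Lambda_F(B)\le96\,M_F(14B).$$

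**Proof:** If $\Lambda_F(B)=0$, only the empty label can occur and the claim is trivial. Otherwise the first inequality is Theorem 2.

For the second, take $a',b',m$ from Lemma 5 and put $\mu=\lceil B^2m\rceil\le2B^2m$. Let $e_0,\dots,e_\mu$ be orthonormal. The only anchor is $e_0/\sqrt2$, with the label certified by $a'$. The $i$-th pair consists of the input $(e_0+e_i)/\sqrt2$ with each of the two labels. Every classifier errs on one member of each pair.

Any choice of labels is certified by setting $W_*e_0=\sqrt2\,a'$ and $W_*e_i\in\{0,\sqrt2(b'-a')\}$. This matrix satisfies
$$\|W_*\|^2\le166B^2+8\mu/m\le182B^2\le(14B)^2 .$$
Lemma 4 gives $M_F(14B)\ge\mu/8\ge B^2\Lambda_F(B)/24$. ■

**Theorem 4** *Let $k,h\ge1$ and $B\ge28$. Over taxonomies with at most $k$ nodes and $h$ levels,*
$$\max_FM_F(B)=\Theta\big(B^2\min\{k,N_h(B)\}\big).$$
*For all sufficiently large $n$, the optimal worst-case expected error from $n$ examples is $\Theta(B^2\min\{k,N_h(B)\}/n)$.*

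**Proof:** The upper bound follows from Theorem 2 and Lemma 3. For the lower bound, apply Lemma 3 and Theorem 3 at $B/14$, and use $N_h(B/14)\ge N_h(B)/196$. The statement about expected error follows from the same instance, Lemma 4, and the conversion after that lemma. ■

**Remark.** Independence of $k$ fails if nodes may have several parents. Take a root, $k-2$ children of the root, and one node that is a child of all those children. Let $a'$ be $-1$ at the root, $2$ at the bottom node, and $0$ elsewhere. Then $a'$ certifies $V$, while $b'=a'-(2/k)\mathbf 1_V$ certifies $\emptyset$. For large $B$, the construction in Theorem 3 forces $\Omega(kB^2)$ mistakes with only three levels.

### 4.2 Proper Learners

We now construct examples that force every proper classifier to prefer the full label to the empty one at a certain input. A correction of squared norm $O(1/|V|)$ is nevertheless enough to certify the empty label there. The proof extrapolates a quadratic polynomial from small labels to the full one.

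**Lemma 6** *Let $k\ge1$, $h\ge2$ and $B\ge400$. There is a tree with at most $k$ nodes, at most $h$ levels, and $|V|=\Omega(K)$, together with finitely many anchors, an input $x_0$ with $\|x_0\|\le1/2$, a matrix $W_0$, and a vector $r\in\mathbb R^V$, such that:*

1. *$\|W_0\|^2\le B^2/2$, and $W_0$ certifies the anchors;*
2. *$\|r\|^2\le8/|V|$, and $W_0x_0+r$ certifies $\emptyset$;*
3. *the matrix $W$ of any proper classifier that is correct on the anchors satisfies $(Wx_0)(V)>0$.*

**Proof:** If $k\le48$, use a single node. Take $\|x_0\|=1/2$, anchors $(x_0,V)$ and $(-x_0,\emptyset)$, $W_0=4x_0^\top$, and $r=-2$. All three claims are immediate. Assume from now on that $k\ge49$.

*The tree.* Let $L=48j^2$, with $j$ a positive integer, be as large as possible subject to $L\le\min\{k-1,B^2/2480\}$. Then $L$ is at least a quarter of this minimum. Put $m=24j$, so that $m^2=12L$ and $2m$ divides $L$.

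Attach to a root $L$ paths of $p=\min\{h-1,\lfloor(k-1)/L\rfloor\}$ nodes each. Either $Lp\ge(k-1)/2$ or $Lp=L(h-1)$. In both cases $|V|=1+Lp=\Omega(K)$.

*The anchors.* Let $\rho$ be the indicator vector of the root. For a set $I$ of paths, let $\alpha_I$ and $\beta_I$ be the indicator vectors of their top and bottom nodes; these coincide if $p=1$. We omit the subscript when $I$ contains all paths. Let $y_I$ be the label formed by the root and the paths in $I$.

Fix a partition of the paths into blocks of size $m$, and another into blocks of size $2m$. Let $\mathcal I$ consist of all these blocks and the empty set. Choose pairwise orthogonal vectors $f,g,g'$ and $g_I$ for $I\in\mathcal I$, where $\|f\|=1/(10m)$ and the others have norm $1/2$. Set
$$W_0f=\rho,\qquad W_0g=\beta,\qquad W_0g'=-\alpha,\qquad W_0g_I=\alpha_I+\beta_I,$$
and let $W_0$ vanish on their orthogonal complement. Then
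$$\|W_0\|^2\le100m^2+4L+4L+32L=1240L\le B^2/2 .$$

For $I\in\mathcal I$, $s=|I|$ and $\sigma=\pm1$, the anchors are $(x_I,y_I)$ and $(x_{I,\sigma},\emptyset)$, where
$$x_I=(1-s)f+g'+g_I,\qquad x_{I,\sigma}=x_I-2f-\sigma(g-sf).$$
The coefficient of $f$ is at most $4m+1$ in absolute value, so these inputs have norm at most 1.

Under $W_0x_I$, every branch of $y_I$ has weight 1 and every extension has weight $-1$. Under $W_0x_{I,\sigma}$, the root has weight $-1-s(1-\sigma)$. An initial segment of a path in $I$ has weight at most $1-\sigma$, and an initial segment of any other path has weight at most 0. So every nonempty label has weight at most $-1$. This proves claim 1.

*The special input.* Put $x_0=-f+(2/L)g$, which has norm below $1/2$. Let $r$ be $0$ at the root and $-2/(Lp)$ elsewhere, so that $\|r\|^2=4/(Lp)\le8/|V|$. Under $W_0x_0+r$, the root has weight $-1$ and every initial segment of a path has weight at most 0. This proves claim 2.

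*Extrapolation.* Suppose a proper classifier with matrix $W$ is correct on the anchors. Then
$$(Wx_I)(y_I)\ge0\ge(Wx_{I,\sigma})(y_I).$$
These cannot both be equalities, since a tie between $y_I$ and $\emptyset$ is always broken the same way. Subtracting gives
$$\big(W(2f+\sigma(g-sf))\big)(y_I)>0. \tag{2}$$

For real $s$, define
$$\varphi_s(x)=\Big\langle\rho+\frac sL(\mathbf 1_V-\rho),\,Wx\Big\rangle,\qquad P(s)=\varphi_s(f),\qquad q(s)=\varphi_s(g)-sP(s).$$
The function $P$ is affine. The function $q$ is a polynomial of degree at most two, and its coefficient of $s^2$ is $-P'$.

For $s\in\{0,m,2m\}$, the value $\varphi_s(x)$ is the average of $(Wx)(y_I)$ over the sets $I\in\mathcal I$ of size $s$. Averaging (2) for each sign gives $|q(s)|<2P(s)$ at these three points. Therefore
$$D:=|q(0)|+2|q(m)|+|q(2m)|<8P(m).$$

Taking the second difference of $q$ shows that $|P'|\le D/(2m^2)$. With $\tau=L/m\ge2$, Lagrange interpolation gives
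$$q(L)=\frac{(\tau-1)(\tau-2)}2q(0)-\tau(\tau-2)q(m)+\frac{\tau(\tau-1)}2q(2m),$$
so $|q(L)|\le L^2D/(2m^2)$. Since $m^2=12L$, we conclude that
$$(Wx_0)(V)=\varphi_L(x_0)=P(L)+\frac{2q(L)}L\ge P(m)-\frac{3LD}{2m^2}=P(m)-\frac D8>0 .$$
This proves claim 3. ■

**Theorem 5** *Let $k\ge1$, $h\ge2$ and $B\ge400$. Over taxonomies with at most $k$ nodes and $h$ levels,*
$$\max_FM_F^{\rm prop}(B)=\Theta\big(B^2\min\{k,hB^2\}\big).$$
*For all sufficiently large $n$, the optimal worst-case expected error of proper learners from $n$ examples is $\Theta(B^2\min\{k,hB^2\}/n)$.*

**Proof:** The upper bounds follow from Theorem 1(a) and the conversion after Lemma 4.

For the lower bounds, take the instance of Lemma 6 and put $\mu=\lfloor B^2|V|/64\rfloor$. Let $e_1,\dots,e_\mu$ be new orthonormal directions. The $i$-th pair consists of the two examples $(x_0\pm e_i/2,\emptyset)$.

For any signs $\sigma_i$, the matrix $W_0+2\sum_i\sigma_ire_i^\top$ certifies the anchors and all examples $(x_0+\sigma_ie_i/2,\emptyset)$. Its squared norm is at most $B^2/2+32\mu/|V|\le B^2$.

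A proper classifier that is correct on the anchors has $(Wx_0)(V)>0$. By linearity, it gives $V$ a positive score on at least one member of each pair, and so errs there. Lemma 4 completes the proof. ■

Theorem 5 uses the absence of a bias term in the model. If all inputs share a known nonzero constant coordinate, the penalty of Algorithm 1 can be absorbed into $W$. The lower bound of Theorem 4 still applies in that case, because its inputs already have such a coordinate.

### 4.3 Iterations of Margin Maximization

Say that $w$ has *support size* at most $T$ if $w=\sum_{i\in J}c_ix_i^\top$ for some set $J$ of at most $T$ training examples. The vectors $c_i\in\mathbb R^V$ are arbitrary. When started at zero, HP, SP, KSP and Gilbert's algorithm have support size at most $T$ after $T$ iterations. This remains true under any change of sampling rule, step size, averaging or reweighting.

**Theorem 6** *Let $k\ge1$, $h\ge2$ and $0<\epsilon<\delta\le1/200$. There are a tree with at most $k$ nodes and $h$ levels, and a data set of margin exactly $\delta$, on which every $\epsilon$ sub-optimal solution has support size*
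$$\Omega\Big(\frac{\min\{k,h/\delta^2\}}{\delta\epsilon}\Big).$$

**Proof:** Put $B=2/\delta$ and $\eta=\epsilon/\delta$. For a data set, let $B_*$ be the least norm of a matrix that certifies it. It suffices to construct a data set with $B_*\le B$ on which every certifying $W$ with
$$\|W\|\le B_*/(1-\eta) \tag{3}$$
has support size $\Omega(B^2K/\eta)$. Indeed, multiplying all inputs by $B_*/B$ preserves this property and makes the margin exactly $\delta$. For an $\epsilon$ sub-optimal $w$ on the scaled data, the matrix $2w/(\delta-\epsilon)$ certifies those data and satisfies (3) for them.

Take the instance of Lemma 6.

*Case $\eta>1/100$.* Use the anchors and the $\mu$ examples $(x_0+e_i/2,\emptyset)$ from Theorem 5. If the support omits the $i$-th of these, then $We_i=0$. Claim 3 of Lemma 6 then shows that $W$ cannot certify both this example and the anchors. The support size is therefore at least $\mu=\Omega(B^2K/\eta)$.

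*Case $\eta\le1/100$.* Put $t=8/(B\sqrt{|V|})\le1$ and $\mu=\lfloor1/(100\eta t^2)\rfloor=\Omega(B^2K/\eta)$. With new orthonormal directions $e_0,\dots,e_\mu$, add to the anchors the examples
$$(x_i,\emptyset),\qquad x_i=x_0+\tfrac12(te_0+e_i),\qquad i=1,\dots,\mu .$$
These inputs have norm at most 1. The matrix $W_0+(2/t)re_0^\top$ certifies the data and has squared norm at most $B^2/2+32/(|V|t^2)=B^2$. So $B_*\le B$.

Suppose that $W$ certifies the data and that its support omits some $x_j$ with $1\le j\le\mu$. Then $We_j=0$. Put $c=tWe_0$, so that $Wx_j=Wx_0+c/2$. This vector certifies $\emptyset$, while $(Wx_0)(V)>0$. Hence $c(V)<-2$, which gives $\|c\|^2\ge4/|V|$.

The same correction can be supplied more cheaply by using all the examples. Let
$$u=\frac{\mu te_0+\sum_{i=1}^\mu e_i}{\mu t^2+1}.$$
Then $\langle u,te_0+e_i\rangle=1$ for every $i\ge1$, and $\|u\|^2=\mu/(\mu t^2+1)$. Let $W'$ equal $cu^\top$ on the span of $e_0,\dots,e_\mu$ and equal $W$ on the orthogonal complement. It agrees with $W$ on the anchors and maps every $x_i$ with $i\ge1$ to $Wx_j$. So $W'$ certifies the data, and
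$$\|W\|^2-B_*^2\ \ge\ \|W\|^2-\|W'\|^2\ \ge\ \|c\|^2\Big(\frac1{t^2}-\frac{\mu}{\mu t^2+1}\Big)\ \ge\ \frac{B^2}{16(\mu t^2+1)}.$$
Since $\mu t^2+1\le1/(50\eta)$, the right side exceeds $3\eta B^2$. But for $\eta\le1/100$, condition (3) implies $\|W\|^2-B_*^2\le3\eta B^2$. Every certifying matrix that satisfies (3) must therefore use all $\mu$ examples. ■

## 5 Conclusion

For separable data, small margin, and $h\ge2$, the iteration count of HP, SP and KSP can be reduced to $O(\min\{k,h/\delta^2\}/(\delta\epsilon))$. No method that adds one example per iteration can do better in the worst case. When only correct predictions are required, a fixed charge per predicted node lowers the optimal number of mistakes on wide taxonomies of fixed depth $h\ge2$ from $\Theta(\delta^{-4})$ to $\Theta(\delta^{-(4-2^{2-h})})$, and no learner improves on this.

Theorem 6 bounds the size of the kernel expansion. It does not bound the number of passes of methods that add many examples at once. We have not optimized the constants, and our results do not cover noisy data, loss-rescaled margins, or nonlinear output kernels. It would be interesting to know whether the same exponents appear when a fraction of the examples violate the margin.
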